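# One Cyclic Sweep Can Overfit an Exponentially Large Mini-batch: Worst-Case Step Size Limits for Batch Block Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The Batch Block Optimization Framework of Chauhan, Dahiya and Sharma draws one mini-batch and uses it to update $s$ blocks of variables in turn. Block methods are attractive because they can use the step size $1/L$, where the block Lipschitz constant $L$ may be much smaller than the global constant $\bar L$. We show that, with a shared mini-batch, this step size can require a mini-batch exponentially large in $s$.

Consider $\mu$-strongly convex losses with a common minimizer, $\mu\le L/2$, constant steps at most $1/L$, and independently sampled mini-batches of size $B\ge(4sL/\mu)^6$. For the plain and SVRG updates, the largest step that guarantees convergence uniformly in the dimension is, up to absolute constants,
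$$\min\Big\{\frac1L,\ \frac1{\bar L}+\frac{\ln B}{sL}\Big\}.$$
For any step exceeding this threshold by a large absolute factor, and any horizon $T$, we construct losses in dimension $O(TsB)$ on which the expected error grows exponentially for $T$ sweeps. The example also defeats SAAG-I, SAAG-II and SAGA. Polynomial mini-batches suffice if the losses are quadratic, or if the mini-batch is divided among the blocks.

**Keywords:** block coordinate descent, mini-batch, variance reduction, lower bounds, overfitting.

## 1. Introduction

Large learning problems are often divided along both the data points and the features. This paper studies a cost of combining the two divisions. The problem is
$$\min_{w\in\mathbb R^p} f(w),\qquad f(w)=\frac1l\sum_{h=1}^l f_h(w),\tag{1}$$
where $w=(w_1,\dots,w_s)$ is partitioned into $s$ blocks. We write $\nabla_j$ for the partial gradient in block $j$, and call a function $K$-smooth if its gradient is $K$-Lipschitz.

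**Assumption (A).** Every $f_h$ is $\mu$-strongly convex and $\bar L$-smooth, and is $L$-smooth in each block when the others are fixed. Here $0<\mu\le L\le\bar L$.

Let $w^*$ minimize $f$, and put $\Delta(w)=f(w)-f(w^*)$ and $\kappa=L/\mu$.

### 1.1. Motivation

With exact gradients, cyclic block descent converges at step size $1/L$, while gradient descent needs a step of order $1/\bar L$. The ratio of these steps can be as large as $s$.

Chauhan et al. (2017) replace exact gradients by mini-batch gradients, and keep the mini-batch for a whole sweep to avoid rereading data. They control the resulting error by larger mini-batches and by variance reduction. Their convergence theorem assumes component-wise Lipschitz gradients, and has an additive term built from a uniform bound on the partial gradients. One would like to remove that term, at least when the mini-batch is large and all losses have the same minimizer.

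The difficulty is that later blocks are evaluated at points that depend on the mini-batch. We show that this dependence can grow geometrically from block to block, even for well-conditioned convex losses. By the end of one sweep, the iterate can be good for exactly the sampled points and bad for all the others.

### 1.2. Sweeps with a Shared Mini-batch

A mini-batch $\mathcal B$ is a nonempty multiset of data points, and $f_{\mathcal B}$ is its average loss. Sweep $t$ starts from $u=w^{t-1}$ and, for $j=1,\dots,s$, sets
$$u_j\leftarrow u_j-\alpha\big[\nabla_j f_{\mathcal B_t}(u)-a\nabla_j f_{\mathcal B_t}(\tilde w)+b\nabla_j f(\tilde w)+\rho_j\big].\tag{2}$$
The result is $w^t$. The snapshot $\tilde w$ is one of $w^0,\dots,w^{t-1}$, and the weights satisfy $0\le b\le1$ and $0\le a\le(1+b)/2$. The memory term $\rho_j$ is any linear combination of vectors $\nabla_jf_h(v)$, where $v$ was the iterate or the snapshot when an earlier sweep updated block $j$.

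For mini-batches of size $B\le l/2$, rule (2) includes the following methods.

| Method | $a$ | $b$ | $\rho_j$ |
|---|---|---|---|
| Mini-batch block gradient descent (MBGD) | 0 | 0 | 0 |
| SVRG (Johnson and Zhang (2013)) | 1 | 1 | 0 |
| SAAG-II (Chauhan et al. (2017)) | $B/l$ | 1 | 0 |
| SAAG-I (their Algorithm 2) | $B/l$ | 0 | accumulated gradients |
| SAGA (Defazio et al. (2014)), table initially zero | 0 | 0 | stored partial gradients |

*Independent sampling* means that every sweep draws $B$ new independent uniform data points. Throughout, $0<\alpha\le1/L$ and
$$\beta=\alpha Ls,\qquad \gamma=\frac{\alpha\mu}{(1+\beta)^2}.$$

### 1.3. Brief Literature Review

Beck and Tetruashvili (2013) prove linear convergence of deterministic cyclic block descent, and Sun and Ye (2021) show that it can be polynomially slower than its randomized version. Zhao et al. (2014) draw fresh data for each random block. Nakamura et al. (2021) propose using different data for different blocks.

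The closest work is Xu and Yin (2015). They share a mini-batch across a sweep, identify the resulting bias, and give larger per-block steps as an advantage of the method. Their convex rates use diminishing or horizon-dependent steps and assume bounded second moments of the iterates. Cai et al. (2023) analyze variance-reduced cyclic methods, with steps reduced according to constants that couple all the blocks. We know of no earlier superpolynomial lower bound on the size of a shared mini-batch.

Our construction borrows three ideas. Nearly orthogonal codes appear in the overfitting examples of Feldman (2016). Steering gradient descent to a bad point determined by its sample appears in Amir et al. (2021) and Schliserman et al. (2025). Activating new coordinates at each iteration is classical (Nesterov (2004)).

Those overfitting examples for gradient descent lie outside the smooth, small-step regime. Within that regime, the effect of one data point grows only linearly with the number of full gradient steps (Hardt et al. (2016)). The new ingredient here is a smooth convex mechanism that makes it grow exponentially under block steps.

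### 1.4. Contributions

- **Lower bound.** If $\mu\le L/2$, and $\alpha\bar L$ and $\beta/\log l$ exceed an absolute constant, one high-dimensional instance makes every rule (2) grow exponentially up to a prescribed horizon. The mini-batches may contain half the data, provided consecutive ones overlap by at most half (Theorem 3).
- **Matching upper bound.** For MBGD and SVRG with independent sampling, both conditions are necessary up to constants once $B\ge(4\kappa s)^6$ (Theorem 4 and Corollary 5).
- **Cause.** Quadratic losses need only polynomial mini-batches. So does MBGD with a divided mini-batch, when the losses have a common minimizer (Theorem 4 and Proposition 6).

## 2. Losses that Recognize Their Mini-batch

The sweep will compute a code word of its own mini-batch in $O(\log l)$ stages. Each stage has a switch, which keeps it from disturbing the preceding stage until that stage is finished. The final code word activates a penalty for every data point outside the mini-batch. The next mini-batch reduces this penalty by turning on a new set of switches, and the process repeats at twice the scale.

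Let $l=2^n$ with $n\ge1$, and put $N=2n$. In this section mini-batches have size at most $l/2$. The two lemmas are proved in Appendix A.

**Lemma 1 (Codes).** *Let $c_0(\mathcal B)\in\mathbb R^l$ be the empirical distribution of $\mathcal B$. There are unit vectors $c_k(S)\in\mathbb R^{8l+1}$, for $1\le k\le N$ and $S\subseteq\{1,\dots,l\}$, with the following properties. Writing $c_k(\mathcal B)=c_k(\operatorname{supp}\mathcal B)$,*
$$\|c_k(\mathcal B)-c_k(\mathcal B')\|^2\le8\|c_{k-1}(\mathcal B)-c_{k-1}(\mathcal B')\|^2\qquad(1\le k\le N).$$
*Moreover, $\langle c_N(S),c_N(S')\rangle\le1/2$ whenever $S\ne S'$.*

For an integer $r\ge2$, define
$$\nu=\frac1{1-(1-1/r)^r}\in[1,2],\qquad \theta_i=\nu\big(1-(1-1/r)^i\big).$$
The $\theta_i$ increase from $\theta_0=0$ to $\theta_r=1$, and $\theta_{i+1}=\theta_i-(\theta_i-\nu)/r$.

**Lemma 2 (One stage).** *For $1\le k\le N$ there is a convex, $33$-Lipschitz, $66$-smooth function $G_k(x,z)$ with $G_k(0,0)=0$ and*
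$$\nabla_zG_k\big(c_{k-1}(\mathcal B),\,\theta_ic_k(\mathcal B)\big)=(\theta_i-\nu)\,c_k(\mathcal B)$$
*for all $\mathcal B$ and $0\le i\le r$.*

Thus, with $x=c_{k-1}(\mathcal B)$ fixed, $r$ gradient steps of size $1/r$ carry $z$ from $0$ exactly to $c_k(\mathcal B)$.

Set $G_{k,h}=G_k$ for $k\ge1$. For $k=0$ set $G_{0,h}(z)=-z_h$, which has no first argument. All these functions are bounded in absolute value by $50$ when each argument has norm at most one.

**Penalty.** Let $\eta(x)$ equal $0$ for $x\le0$, $x^2/2$ for $0\le x\le1$, and $x-1/2$ for $x\ge1$. Define
$$\mathcal C_h=\operatorname{conv}\big(\{0\}\cup\{c_N(S):h\in S\}\big),\qquad D_h(z)=\eta\big(\operatorname{dist}(z,\mathcal C_h)\big).$$
The function $D_h$ is the Moreau envelope of the distance to $\mathcal C_h$, so it is convex, $1$-Lipschitz and $1$-smooth. If $h\notin S$, then $\langle c_N(S),\cdot\rangle\le1/2$ on $\mathcal C_h$, so $c_N(S)$ is at distance at least $1/2$ from $\mathcal C_h$. Hence
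$$D_h(\theta c_N(S))=0\quad(h\in S,\ 0\le\theta\le1),\qquad D_h(c_N(S))\ge\tfrac18\quad(h\notin S).\tag{3}$$

**Variables.** For $1\le t\le T$, *group* $t$ consists of scalar switches $\tau_{t,k}$ and vectors $z_{t,k}$, for $0\le k\le N$. Group $0$ consists of one vector $z_{0,N}$. Put $\lambda_{t,k}=2^{t+k-N}$, and let $y$ collect the scaled variables $\lambda_{t,k}\tau_{t,k}$ and $\lambda_{t,k}z_{t,k}$. Define
$$\phi_h(y)=\sum_{t=1}^T\sum_{k=0}^N\lambda_{t,k}^2\Big[\underbrace{\eta\big(G_{k,h}(z_{t,k-1},z_{t,k})+\tau_{t,k}-50\big)}_{\text{gate }(t,k)}+\underbrace{500\,\eta\big(10^4D_h(z_{t-1,N})-\tau_{t,k}\big)}_{\text{trigger }(t,k)}\Big].\tag{4}$$
This function is convex and nonnegative, and vanishes at $0$. Appendix A shows that it is $M$-smooth for an absolute constant $M\ge1$.

**Blocks.** Multiplying all losses by $\alpha$, we may assume $\alpha=1$, so that $L\le1$. Take $r=\lceil2M/L\rceil$. Divide $y$ into $2N+2$ *registers*, ordered as
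$$\tau_{\cdot,0},\ z_{\cdot,0},\ \tau_{\cdot,1},\ z_{\cdot,1},\ \dots,\ \tau_{\cdot,N},\ z_{\cdot,N}.$$
Each register contains the indicated scaled variable from every group. Represent it by $r$ consecutive blocks of $w$, whose sum divided by $\sqrt r$ is the register.

This defines a linear map $y=Uw$ of norm $1$, whose restriction to each of these blocks has norm $r^{-1/2}$. Any remaining blocks are one-dimensional and are ignored by $U$. The losses are
$$f_h(w)=\phi_h(Uw)+\frac\mu2\|w\|^2.\tag{5}$$
At $w^0$, each of the $r$ copies of $z_{0,N}$ equals $c_N(\emptyset)/\sqrt r$, and all other coordinates are zero. Thus $\|w^0\|=1$ and $w^*=0$.

## 3. Analysis

Call a sequence of mini-batches *admissible* if each has size at most $l/2$, and at least half of each mini-batch after the first, counted with multiplicity, lies outside its predecessor.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $l=2^n\ge2$, $T\ge1$, $\mu\le L/2$ and $\alpha\le1/L$, and suppose*
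$$\alpha\bar L\ge C,\qquad \alpha Ls\ge Cn.$$
*There are $l$ losses in dimension $O(Tsl)$ satisfying (A), with a common minimizer $w^*$, and a point $w^0\ne w^*$, such that*
$$\|w^t-w^*\|\ge2^t\|w^0-w^*\|,\qquad \Delta(w^t)\ge\frac{4^t}{C}\,\Delta(w^0)$$
*for every $1\le t\le T$, every admissible sequence $\mathcal B_1,\dots,\mathcal B_t$, and every rule (2).*

The next result shows that no substantially stronger example exists.

**Theorem 4.** *Assume (A), independent sampling and $\alpha\le1/L$. Put $\Lambda=2$ if all losses are quadratic or if $\alpha\le1/(2\bar L)$. In every case one may instead put $\Lambda=e^\beta$. Suppose*
$$B\ge B_0:=64\Lambda^2(\kappa s)^2(1+\beta)^4.$$
*Then MBGD satisfies*
$$\mathbb E\Delta(w^t)\le\Big(1-\frac{3\gamma}8\Big)^t\Delta(w^0)+\frac{B_0}{B}\,\frac{\sigma^2}{6sL},\qquad \sigma^2=\frac1l\sum_h\|\nabla f_h(w^*)\|^2.$$
*For SVRG started at its snapshot $\tilde w$, the expected error after any fixed positive number of sweeps is at most $(1-\gamma/4)\Delta(\tilde w)$.*

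Fix $s,\mu,L,\bar L$, and use independent sampling with either MBGD or SVRG with a fixed epoch length. Call $(\alpha,B)$ *safe* if
$$\sup\frac{\mathbb E\|w^t-w^*\|^2}{\|w^0-w^*\|^2}\longrightarrow0\qquad(t\to\infty).$$
The supremum is over all $w^0\ne w^*$ and all problems, of any dimension and data size, that satisfy (A) and have a common minimizer.

**Corollary 5.** *Let $\kappa\ge2$ and $\alpha\le1/L$.*

*(a) Suppose $B\ge(4\kappa s)^6$, and put*
$$\bar\alpha=\frac1{\bar L}+\frac{\ln B}{sL}.$$
*Then $(\alpha,B)$ is safe if $\alpha\le\bar\alpha/24$, and unsafe if $\alpha\ge8C\bar\alpha$.*

*(b) Suppose $\bar L\ge CL$. Then $(1/L,B)$ is unsafe if $B\le2^{s/C-4}$, and safe if $B\ge64(\kappa s)^2e^{6s}$.*

The exponential requirement disappears if each block uses only its own share of the sampled data.

**Proposition 6.** *Assume (A), a common minimizer and $\alpha\le1/L$. Modify MBGD so that every block update uses its own $B'$ independent uniform data points. If $B'\ge40\kappa s(1+\beta)^2$, then*
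$$\mathbb E\Delta(w^t)\le(1-\gamma/8)^t\Delta(w^0).$$

Theorem 3 is proved in Appendix A, and the other three statements in Appendix B.

## 4. Observations

(i) Theorem 3 covers the sampling of Chauhan et al. (2017). Partition the data in any way into $m\ge2$ equal mini-batches. The first epoch without replacement is always admissible. Under reshuffling, or sampling of mini-batches with replacement, each mini-batch differs from its predecessor with conditional probability at least $1/2$. Hence $\mathbb E\Delta(w^t)\ge2^t\Delta(w^0)/C$ for $t\le T$.

(ii) The additive term in their convergence theorem therefore cannot be dropped for all $\alpha\le1/L$ with cyclic blocks. Nor can it be replaced by a multiple of the gradient noise at the optimum, which is zero in our example.

(iii) More frequent snapshots do not help. Theorem 3 includes SVRG with an exact full gradient computed before every sweep.

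(iv) Poor conditioning is not needed. For $\alpha=1/L$, $\mu=L/2$ and $\bar L=CL$, the global condition number is an absolute constant.

(v) With $\alpha=1/L$ and $\kappa=2$, Proposition 6 uses $O(s^4)$ data points per sweep. For large $s$ and $\bar L\ge CL$, letting every block use all those points is unsafe.

(vi) The constants are very large and have not been optimized. The instance depends on $\alpha$ and $T$, and its losses are not logistic. The results limit general guarantees and do not contradict the experiments of Chauhan et al. (2017).

## 5. Conclusion and Future Scope

In the dimension-free worst case, and in the range of Corollary 5, enlarging a shared mini-batch raises the safe step size only logarithmically. Reaching the block step $1/L$ can require exponentially many data points per sweep. Dividing the sampled points among the blocks reduces this requirement to a polynomial one. The best constant in the exponent, and the threshold for randomly permuted blocks, remain open.

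## Appendix A. The Lower Bound

### A.1. Proof of Lemma 1

By Hoeffding's inequality, a Hamming ball of radius $2d$ contains at most a fraction $e^{-d}$ of $\{\pm1\}^{8d}$. The greedy argument of Gilbert (1952) therefore gives a map $\{0,1\}^d\to\{\pm1\}^{8d}$ under which distinct inputs have images differing in at least $2d$ positions.

For $0\le i\le n$, cut the indicator vector of $S$ into consecutive intervals of length $2^i$. Encode each interval, concatenate the results, and divide by $\sqrt{8l}$. This gives a unit vector $\hat c_i(S)$. If $S$ and $S'$ differ on $d_i$ of these intervals, then
$$\frac{2^id_i}{l}\le\|\hat c_i(S)-\hat c_i(S')\|^2\le\frac{4\cdot2^id_i}{l}.$$
Since $d_i\le d_{i-1}$, squared distances grow by a factor at most $8$ per level. At level $n$, distinct sets have squared distance at least $1$, and hence inner product at most $1/2$.

Define
$$c_k=\big(2^{k-n}\hat c_0,\ \sqrt{1-4^{k-n}}\big)\quad(1\le k\le n),\qquad c_{n+i}=(\hat c_i,0)\quad(1\le i\le n).$$
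For $2\le k\le n$, squared distances grow by a factor $4$. For $k=1$, each point in the symmetric difference of the supports contributes at least $1/l^2$ to $\|c_0(\mathcal B)-c_0(\mathcal B')\|^2$. Thus
$$\|c_1(\mathcal B)-c_1(\mathcal B')\|^2\le\frac{16d_0}{l^3}\le8\|c_0(\mathcal B)-c_0(\mathcal B')\|^2.\qquad\blacksquare$$

### A.2. Proof of Lemma 2

We use the interpolation theorem of Taylor et al. (2017). Finitely many triples $(v_i,g_i,F_i)$ are points, gradients and values of a convex $K$-smooth function if and only if
$$F_{i'}-F_i-\langle g_i,v_{i'}-v_i\rangle\ge\frac{\|g_{i'}-g_i\|^2}{2K}\quad\text{for all }i,i'.\tag{6}$$

For $x=c_{k-1}(\mathcal B)$, $c=c_k(\mathcal B)$ and $\theta\in\{\theta_0,\dots,\theta_r\}$, prescribe
$$v=(x,\theta c),\qquad g=\big(32x,(\theta-\nu)c\big),\qquad F=16\|x\|^2+\tfrac12(\theta-\nu)^2.$$
Take two such triples. Put $X=\|x-x'\|^2$ and $Y=\|c-c'\|^2\le8X$. Since $\langle c,c'\rangle=1-Y/2$, the left side of (6) equals
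$$16X+\tfrac12(\theta-\theta')^2+\tfrac12(\theta-\nu)\theta'Y\ \ge\ 8X+\tfrac12(\theta-\theta')^2.$$
Also,
$$\|g-g'\|^2=1024X+(\theta-\theta')^2+(\theta-\nu)(\theta'-\nu)Y\le1056X+(\theta-\theta')^2.$$
So (6) holds with $K=66$.

Let $G$ be an interpolant, and let $I$ be the convex indicator of the ball of radius $33$. The function $G^*+I$ is proper, closed and $1/66$-strongly convex. Its conjugate is therefore $66$-smooth and $33$-Lipschitz. Every prescribed gradient has norm less than $33$, so $v\in\partial(G^*+I)(g)$, and the conjugate still has gradient $g$ at $v$. Subtracting its value at the origin gives $G_k$. $\blacksquare$

### A.3. Proof of Theorem 3

**The assumptions.** If $F$ is convex, $K$-Lipschitz and $K'$-smooth, then $\eta\circ F$ is convex and $(K^2+K')$-smooth. Each bracket in (4) is thus $M_1$-smooth in its unscaled arguments, with
$$M_1=33^2+1+66+500(10^8+1+10^4).$$

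Add the quadratic upper bounds of the terms of (4), expressed in the scaled variables. In units of $M_1/2$, the coefficient of the squared increment of a variable is at most:

- $1$ for a switch;
- $1+4$ for $z_{t,k}$ with $k<N$;
- $1+\sum_{k=0}^N4^{1+k-N}<7$ for $z_{t,N}$.

Hence $\phi_h$ is $M$-smooth with $M=7M_1$.

Take $C=18M$, and recall that $\alpha=1$. The losses (5) are $\mu$-strongly convex and minimized at $0$. Their block constant is at most $M/r+\mu\le L$, and their global constant is at most $M+1\le\bar L$. The number of blocks used is
$$(4n+2)r\le\frac{18Mn}{L}\le s.$$
Each block has dimension at most $(T+1)(8l+1)$.

**The invariant.** Let $S_t=\operatorname{supp}\mathcal B_t$ and $S_0=\emptyset$. We show that, at the start of sweep $t$:

1. $z_{t-1,N}=c_N(S_{t-1})$;
2. all coordinates of $w$ belonging to groups $t,\dots,T$ are zero;
3. every vector that may enter a memory term $\rho_j$ vanishes on those groups.

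This holds for $t=1$. Assume it holds up to $t$.

Suppose the vector arguments of a gate have norm at most one. If its switch is $0$, then $\eta'=0$ at its argument, and we call the gate *closed*. If its switch is at least $101$, then $\eta'=1$, and we call it *open*.

**Step 1: later groups stay at zero.** Consider a point at which groups $i,\dots,T$ vanish, where $i\ge1$. Their gates are closed, and the triggers of groups after $i$ have argument $0$. So, for every $h$, all partial derivatives of $f_h$ in these groups vanish, except possibly those in the switches of group $i$. These also vanish if $z_{i-1,N}=0$.

Apply this with $i=t+1$ during sweep $t$. All switch registers precede $z_{\cdot,N}$, so $z_{t,N}=0$ whenever a switch block is updated. The partial gradient in the current block therefore vanishes on groups after $t$, for every $h$. The same holds at every permitted snapshot, and the memory terms vanish there by assertion 3. These groups stay at zero, which proves assertions 2 and 3 for $t+1$.

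Now take $i=t$. A snapshot older than $w^{t-1}$ contributes nothing to group $t$. The snapshot $w^{t-1}$ contributes only to its switches.

**Step 2: the motion of group $t$.** When a block is visited, its coordinates in group $t$ are still zero. The quadratic term in (5) therefore contributes nothing to their update, and neither does $\rho_j$. By the chain rule, the visit changes the corresponding unscaled variable by $-1/(r\lambda_{t,k}^2)$ times the combination in (2) of the derivatives of $\phi_h$ in that variable. Each variable receives $r$ consecutive updates.

**Step 3: the switches turn on.** During all switch updates, $z_{t-1,N}$ still equals $c_N(S_{t-1})$, because its register is last. By (3), as long as $0\le\tau_{t,k}\le1000$, the derivative of trigger $(t,k)$ in $\tau_{t,k}$ is $-500$ for $h\notin S_{t-1}$ and $0$ for $h\in S_{t-1}$. The derivative of the gate lies in $[0,1]$ at the current iterate and is zero at the snapshot.

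Let $q$ be the fraction of $\mathcal B_t$ outside $S_{t-1}$, and let $\bar q=1-|S_{t-1}|/l$. Both lie in $[1/2,1]$ by admissibility. Each update increases $\tau_{t,k}$ by $(500Q-g)/r$, where $g\in[0,1]$ and
$$Q=\begin{cases}(1-a)q+b\bar q,&\text{if the snapshot is }w^{t-1},\\ q,&\text{if it is older}.\end{cases}$$
The restrictions on $a$ and $b$ give $1/4\le Q\le2$. Every increment thus lies in $[124/r,1000/r]$. The switch remains in $[0,1000]$ and finishes at a value of at least $124$.

**Step 4: the code is written.** We show, in increasing order of $k$, that $z_{t,k}$ moves along the segment from $0$ to $c_k(\mathcal B_t)$ and reaches its endpoint.

On this segment, gate $(t,k)$ is open. If $k<N$, gate $(t,k+1)$ is closed, because its switch has not yet been visited. If $k=N$, the variable also appears in the triggers of group $t+1$, when that group exists. For every $h\in S_t$, those triggers have argument $0$ by (3), so their gradients vanish.

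Only $G_{k,h}$ therefore moves $z_{t,k}$. For $k=0$, each update adds $c_0(\mathcal B_t)/r$. For $k\ge1$, the first argument of $G_k$ is already $c_{k-1}(\mathcal B_t)$, so Lemma 2 gives the successive values $\theta_ic_k(\mathcal B_t)$. In particular, the sweep ends with $z_{t,N}=c_N(S_t)$. This proves assertion 1 for $t+1$.

**Conclusion.** We have
$$\|w^t\|\ge\|Uw^t\|\ge\lambda_{t,N}=2^t.$$
At $w^t$, gate $(t,N)$ has argument at least $24$ for every $h$, so $\Delta(w^t)\ge4^t$. Finally, $\|w^0\|=1$ and $\Delta(w^0)\le(M+1)/2\le C$. $\blacksquare$

## Appendix B. The Upper Bounds and the Threshold

### B.1. Preliminaries

Write $\|x\|_{(1)}=\sum_j\|x_j\|$. Let $\psi$ be convex and $L$-smooth in each block. Taking one block gradient step on the nonnegative function $\psi(\cdot)-\psi(x')-\langle\nabla\psi(x'),\cdot-x'\rangle$ gives
$$\|\nabla_j\psi(x)-\nabla_j\psi(x')\|^2\le2L\big[\psi(x)-\psi(x')-\langle\nabla\psi(x'),x-x'\rangle\big].\tag{7}$$
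If $x$ and $x'$ differ in one block, the bracket is at most $L\|x-x'\|^2/2$. Changing one block at a time yields
$$\|\nabla_j\psi(x)-\nabla_j\psi(x')\|\le L\|x-x'\|_{(1)}.\tag{8}$$

Inequality (7) also gives $\|\nabla_jf\|^2\le2L\Delta$. With block smoothness, again changing one block at a time, this implies
$$\sqrt{\Delta(x)}\le\sqrt{\Delta(x')}+\sqrt{L/2}\,\|x-x'\|_{(1)}.\tag{9}$$

Suppose a sweep of block gradient steps on $\psi$ carries $w$ to $v$. As in Beck and Tetruashvili (2013),
$$\psi(w)-\psi(v)\ge\Big(\frac1\alpha-\frac L2\Big)\|v-w\|^2,\qquad \alpha\|\nabla\psi(w)\|\le(1+\beta)\|v-w\|.\tag{10}$$
The first inequality sums the block descent inequalities. The second follows from (8), which gives $\alpha\|\nabla_j\psi(w)\|\le\|v_j-w_j\|+\alpha L\sqrt s\,\|v-w\|$.

For $\psi=f$, combining (10) with $\|\nabla f\|^2\ge2\mu\Delta$ gives
$$\Delta(v)\le(1-\gamma)\Delta(w).\tag{11}$$

### B.2. Proof of Theorem 4

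Condition on the past, and let the next sweep carry $w$ to $u$. It is a sweep on $\psi=f_{\mathcal B}$ for MBGD, and on
$$\psi=f_{\mathcal B}+\langle\nabla f(\tilde w)-\nabla f_{\mathcal B}(\tilde w),\cdot\rangle$$
for SVRG.

For MBGD, let $\sigma_j^2$ be the average of $\|\nabla_jf_h(w^*)\|^2$. For SVRG, let it be the average of $\|\nabla_jf_h(w^*)-\nabla_jf_h(\tilde w)\|^2$, which is at most $2L\Delta(\tilde w)$ by (7). In both cases put $\sigma^2=\sum_j\sigma_j^2$.

At any point $x$ independent of $\mathcal B$, the gradient $\nabla\psi(x)$ is unbiased, and (7) gives
$$\mathbb E\|\nabla_j\psi(x)-\nabla_jf(x)\|^2\le\frac{4L\Delta(x)+2\sigma_j^2}{B}.\tag{12}$$
Set $V=(4sL\Delta(w)+2\sigma^2)/B$. We claim that
$$\mathbb E\Delta(u)\le\Big(1-\frac\gamma2\Big)\Delta(w)+\frac{2\alpha\beta\Lambda^2}{\gamma}V.\tag{13}$$

**General and quadratic losses.** Let $v^0=w,v^1,\dots,v^s=v$ be the points of a deterministic sweep on $f$. Put
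$$\delta=u-v,\qquad \varepsilon_j=\nabla_j\psi(v^{j-1})-\nabla_jf(v^{j-1}).$$
Since $\Delta(v^j)\le\Delta(w)$, inequality (12) gives $\mathbb E\|\varepsilon\|^2\le V$. By (8),
$$\|\delta_j\|\le\alpha L\sum_{i<j}\|\delta_i\|+\alpha\|\varepsilon_j\|,$$
and therefore $\|\delta\|_{(1)}\le\alpha e^\beta\sqrt s\,\|\varepsilon\|$.

If $\psi$ is quadratic with Hessian $A$, then $\delta_j+\alpha\sum_{i<j}A_{ji}\delta_i=-\alpha\varepsilon_j$. Taking inner products with $\delta_j$ and summing,
$$-\alpha\langle\varepsilon,\delta\rangle=\|\delta\|^2+\frac\alpha2\Big(\delta^\top A\delta-\sum_j\delta_j^\top A_{jj}\delta_j\Big)\ge\frac12\|\delta\|^2.$$
So $\|\delta\|_{(1)}\le2\alpha\sqrt s\,\|\varepsilon\|$.

In either case $\mathbb E\|\delta\|_{(1)}^2\le\alpha^2\Lambda^2sV$. By (9) and Young's inequality,
$$\Delta(u)\le\Big(1+\frac\gamma2\Big)\Delta(v)+\Big(1+\frac2\gamma\Big)\frac L2\|\delta\|_{(1)}^2.$$
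Together with (11) and $\gamma\le1$, this proves (13).

**Steps $\alpha\le1/(2\bar L)$.** Put $d=u-w$ and $\varepsilon=\nabla\psi(w)-\nabla f(w)$, so that $\mathbb E\|\varepsilon\|^2\le V$. Convexity gives $\langle\nabla\psi(w),d\rangle\le\psi(u)-\psi(w)$. By (10) and global smoothness,
$$f(u)-f(w)\le-\Big(\frac1\alpha-\bar L\Big)\|d\|^2+\|\varepsilon\|\,\|d\|\le-\frac{\|d\|^2}{4\alpha}+\alpha\|\varepsilon\|^2.$$
The second part of (10) and Jensen's inequality give $\mathbb E\|d\|^2\ge2\alpha\gamma\Delta(w)$. Hence $\mathbb E\Delta(u)\le(1-\gamma/2)\Delta(w)+\alpha V$. This implies (13), since $\beta\ge\gamma$.

**Iteration.** We have $B_0=64\Lambda^2\beta^2/\gamma^2$. For $B\ge B_0$, inequality (13) gives
$$\mathbb E\Delta(u)\le\Big(1-\frac{3\gamma}8\Big)\Delta(w)+\frac\gamma8\,\frac{B_0}B\,\frac{\sigma^2}{2sL}.$$
Iterating proves the MBGD bound. For SVRG the last term is at most $\gamma\Delta(\tilde w)/8$, and induction from $w=\tilde w$ proves the stated bound. $\blacksquare$

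### B.3. Proof of Corollary 5

**Unsafe pairs.** Let $l=2^n$ lie in $[8B,16B)$. Given the past, the expected fraction of a mini-batch lying in its predecessor is at most $1/8$. By Markov's inequality, the first $t$ mini-batches are admissible with probability at least $(3/4)^t$.

Suppose $\alpha\bar L\ge C$ and $\beta\ge C\log_2(16B)$. Theorem 3 with $T=t$ then shows that the supremum defining safety is at least $3^t$, for every $t$. These two conditions hold in (a), because $8\ln B\ge\log_2(16B)$ for $B\ge2$. They hold in (b) because $\beta=s$.

**Safe pairs.** Since $\mu\|w-w^*\|^2\le2\Delta(w)\le\bar L\|w-w^*\|^2$, it suffices to check $B\ge B_0$ in Theorem 4.

If $\alpha\le\bar\alpha/24$, then $\alpha\le1/(12\bar L)$ or $\beta\le(\ln B)/12$. In the first case, $\Lambda=2$ and $\beta\le s$ give $B_0\le4096\kappa^2s^6\le B$. In the second, $\Lambda=e^\beta$ gives
$$B_0\le64(\kappa s)^2e^{6\beta}\le64(\kappa s)^2\sqrt B\le B.$$
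The first inequality in this display, with $\beta=s$, also proves (b). $\blacksquare$

### B.4. Proof of Proposition 6

Let $u^0=w,u^1,\dots,u^s$ be the points of one sweep. Put $d=u^s-w$, and let $\varepsilon_j$ be the error of the sampled partial gradient at $u^{j-1}$. Block smoothness gives
$$\Delta(u^j)\le\Delta(u^{j-1})-\frac{\|d_j\|^2}{4\alpha}+\alpha\|\varepsilon_j\|^2.\tag{14}$$

The sample for block $j$ is independent of $u^{j-1}$. By (7) and the common minimizer,
$$\mathbb E\|\varepsilon_j\|^2\le\frac{2L}{B'}\,\mathbb E\Delta(u^{j-1}).$$
With (14), this gives $\mathbb E\Delta(u^j)\le e^{2\beta/B'}\Delta(w)\le2\Delta(w)$. Hence $\alpha\,\mathbb E\|\varepsilon\|^2\le4\beta\Delta(w)/B'$.

By (8), $\alpha\|\nabla f(w)\|\le(1+\beta)\|d\|+\alpha\|\varepsilon\|$, so
$$\|d\|^2\ge\alpha\gamma\Delta(w)-\alpha^2\|\varepsilon\|^2.$$
Summing (14) and using $B'\ge40\beta/\gamma$,
$$\mathbb E\Delta(u^s)\le\Big(1-\frac\gamma4+\frac{5\beta}{B'}\Big)\Delta(w)\le\Big(1-\frac\gamma8\Big)\Delta(w).\qquad\blacksquare$$
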